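\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\x{{\mathbf x}}
\def\e{{\mathbf e}}
\def\w{{\mathbf w}}
\def\1{{\mathbf 1}}
\def\mR{{\mathbb R}}
\def\mE{{\mathbb E}}
\def\mP{{\mathbb P}}
\def\cE{{\mathcal E}}
\def\lmax{\lambda_{\max}}
\def\lmin{\lambda_{\min}}

\begin{document}

\title{A ball-and-cylinder approach to large deviations of\\ Wishart and Wigner spectral edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\vspace*{0.1in}

We give an elementary proof of the \emph{large deviations principle} (LDP) upper bounds that
Stojnic \cite{Stojnic26} derived from the Slepian--Gordon comparison theorems for both Wishart
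spectral edges and for the Wigner/GOE edge. All three follow from one finite dimensional
inequality, which controls an extreme eigenvalue through the Laplace transform of a single
diagonal entry. The inequality is proved by enclosing a ball in a cylinder and noting that two
increasing functions of one random variable are positively correlated. No Gaussian comparison,
eigenvalue density, limiting spectral law, or concentration of measure enters. We also check
analytically that the exponents equal the \emph{Coulomb gas} rates of \cite{MajVer09,KatzPer10}.

\vspace*{0.2in}\noindent
{\bf Index Terms: Wishart/Wigner matrix; LDP; Spherical averages}.

\section{Introduction}
\label{sec:intro}

The extreme eigenvalues of a random matrix govern the conditioning of random linear systems, the
false alarms of principal component analysis, and the stability of critical points in random
landscapes. For the classical Gaussian ensembles of dimension $n$, the probability that such an
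eigenvalue lies a macroscopic distance outside the bulk is exponentially small in $n$, and the
exponents are known. Our concern is how little is needed to prove tail bounds with these exponents.

\subsection{Relevant prior work}
\label{sec:prior}

We group the closest works according to the tools they require.

\vspace{.1in}\noindent\underline{\textbf{\emph{Coulomb gas}}:}
Ben Arous, Dembo, and Guionnet \cite{BDG01} proved the LDP for the largest GOE eigenvalue from the
joint eigenvalue density and the LDP for the empirical spectral measure. Majumdar and Vergassola
\cite{MajVer09} computed the upper edge rates of both ensembles by a physical argument, as the
energy needed to pull one charge away from an undisturbed bulk. Katzav and P\'erez Castillo
\cite{KatzPer10} did the same at the lower Wishart edge.

\vspace{.1in}\noindent\underline{\textbf{\emph{Gaussian comparison}}:}
The theorems of Slepian \cite{Slep62} and Gordon \cite{Gordon85} are a standard way of locating the
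edges \cite{DavSza01}. Stojnic \cite{Stojnic26}, working within partially lifted random duality
theory, applied them to exponential moments. This gives three large deviation upper bounds in
variational form, which he compared numerically with the Coulomb gas rates. It is the simplest
earlier proof that we know of. Its inputs are Slepian's inequality for the upper edges, Gordon's
min-max inequality for the lower Wishart edge, and the asymptotics of exponential moments of the
norm of a Gaussian vector.

\vspace{.1in}\noindent\underline{\textbf{\emph{Spherical integrals}}:}
Guionnet and Husson \cite{GuiHus20} bound the probability of a large eigenvalue by the expectation
of a spherical integral divided by the value that the integral takes on the rare event. We borrow
this idea, and their method is the one nearest to ours. To find the value on the rare event they
use the asymptotics of Guionnet and Ma\"ida \cite{GuiMai05}, continuity estimates for spherical
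integrals, exponential tightness, and concentration of the empirical measure around its limit. (In
return they obtain a full LDP, also for non-Gaussian entries.) In developments of that method
\cite{Maillard21,MerPot22} the rate is expressed through the two branches of a Stieltjes transform.
Up to normalization, these branches are the best choices of our parameters $a$ and $b$. In a
similar spirit to ours, Dartois and McKenna \cite{DarMcK26} bound expected injective norms of
tensors by a deterministic inequality followed by a moment computation.

\subsection{Our contributions}
\label{sec:contrib}

The main observation is that the spherical integral never has to be evaluated on the rare event. It
is enough to compare it with itself at a second temperature, which is a matter of elementary
geometry (Lemma \ref{lem:geom}). Taking expectations gives, for a random symmetric matrix $M$ with
two evident properties,
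\[
\mP(\lmax(M)\geq 0)\leq n\Big(\frac ba\Big)^{n/2}\,\frac{\mE e^{bM_{11}}}{\mE e^{aM_{11}}},
\qquad 0<a\leq b
\]
(Lemma \ref{lem:tail}). The three results of \cite{Stojnic26}, numbered there as Theorems 1, 4, and
7, follow by inserting the Laplace transform of a chi-square or a normal variable (Sections
\ref{sec:max}, \ref{sec:min}, and \ref{sec:wigmax}). In particular, the lower Wishart edge needs a
change of sign where \cite{Stojnic26} needs a min-max comparison theorem. Sections \ref{sec:agr}
and \ref{sec:wigagr}, which the proofs do not use, turn the numerical agreement observed in
\cite{Stojnic26} into identities.

Like the theorems of \cite{Stojnic26}, ours are upper bounds on probabilities; matching lower bounds
are not proved in either paper. We define the edge variables at finite $n$, which is how they are
used in \cite{Stojnic26}, and write $\limsup$ so as not to presuppose that a limit exists.

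\section{LDPs for Wishart matrices}
\label{sec:wish}

Let $n\geq2$, let $A\in\mR^{m\times n}$ have independent standard normal entries, and suppose that
$m/n\to\alpha$ as $n\to\infty$. Put
\[
W=A^TA,\qquad \xi^+=\sqrt{\lmax(W)/n},\qquad \xi^-=\sqrt{\lmin(W)/n}.
\]
Both exponents are built from the following functions of $c\geq0$:
\begin{equation}\label{eq:pq}
\begin{aligned}
p&=\frac{c+\sqrt{c^2+4\alpha}}{2}, &\qquad \phi_1(c)&=\frac{cp}{2}+\frac{\alpha}{2}\log\frac{p}{p-c},\\
q&=\frac{c+\sqrt{c^2+4}}{2}, &\qquad \phi_2(c)&=\frac{cq}{2}+\frac12\log\frac{q}{q-c}.
\end{aligned}
\end{equation}
In the notation of \cite{Stojnic26}, $c=c_3$, $p=2\hat\gamma_1$, $q=2\hat\gamma_2$, and our
$\phi_i(c)$ is $\phi_i(\hat\gamma_i)$.

\subsection{Wishart maximal eigenvalue}
\label{sec:max}

The first result is \cite[Theorem 1]{Stojnic26}, which is stated there for $\alpha\geq1$ and
$u\geq\mE\xi^+$.

\begin{theorem}\label{thm:max}
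Let $\alpha>0$ and $u>0$, and set $\phi_+(c,u)=-\frac{c^2}{2}+\phi_1(c)+\phi_2(c)-cu$. Then
\[
\limsup_{n\to\infty}\frac1n\log\mP(\xi^+\geq u)\leq\inf_{c\geq0}\phi_+(c,u)\triangleq-\zeta_+(u).
\]
\end{theorem}

We first establish the inequality announced in the introduction. For a real symmetric $n\times n$
matrix $M$, let $J_M(r)$ be the average of $e^{r\x^TM\x}$ over the unit sphere of $\mR^n$.

\begin{lemma}\label{lem:geom}
If $\lmax(M)\geq0$ and $0<a\leq b$, then $J_M(a)\leq n\,(b/a)^{n/2}J_M(b)$.
\end{lemma}

\begin{proof}
Subtracting $\lmax(M)I$ from $M$ multiplies $J_M(a)/J_M(b)$ by $e^{(b-a)\lmax(M)}\geq1$, so we may
assume that $\lmax(M)=0$. Then $J_M$ is nonincreasing, and $f(\x)=e^{\x^TM\x}$ is constant in the
direction of a unit vector $\e$ with $M\e=0$. Let $B$ be the centered ball of radius $\sqrt a$ in
the hyperplane $\e^\perp$, and let $\omega$ be the area of the unit sphere of $\mR^n$. Integrating
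over each set with respect to its own volume or area, we have
\[
\frac{\omega a^{n/2}}{n}J_M(a)
\;\leq\;\int_{\|\x\|_2\leq\sqrt a}f
\;\leq\;2\sqrt a\int_Bf
\;\leq\;\sqrt a\int_{\|\x\|_2=\sqrt b}f
\;=\;\sqrt a\,\omega b^{(n-1)/2}J_M(b).
\]
The first inequality holds because the integral over the ball equals
$\omega\int_0^{\sqrt a}\rho^{n-1}J_M(\rho^2)\,d\rho$. The second holds because the ball lies in the
cylinder $B+[-\sqrt a,\sqrt a]\e$. The third holds because the orthogonal projection onto
$\e^\perp$ preserves $f$, does not increase area, and maps each of the two hemispheres
$\{\|\x\|_2=\sqrt b,\ \pm\e^T\x\geq0\}$ onto a set containing $B$. Since $\sqrt a\leq\sqrt b$, the
lemma follows.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $M$ be a random real symmetric $n\times n$ matrix such that
\begin{enumerate}
\item[(i)] $O^TMO$ has the same law as $M$ for every fixed orthogonal $O$;
\item[(ii)] $\lmax(M)=h(M_{11},Y)$, where $Y$ is independent of $M_{11}$ and $h$ is nondecreasing
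in its first argument.
\end{enumerate}
If $0<a\leq b$ and $\mE e^{bM_{11}}<\infty$, then
\[
\mP(\lmax(M)\geq0)\leq n\Big(\frac ba\Big)^{n/2}\,\frac{\mE e^{bM_{11}}}{\mE e^{aM_{11}}}.
\]
\end{lemma}

\begin{proof}
Let $\cE=\{\lmax(M)\geq0\}$. By (ii), once $Y$ is fixed, $\1_{\cE}$ and $e^{aM_{11}}$ are
nondecreasing functions of $M_{11}$, so their covariance is nonnegative. (This is Chebyshev's
inequality: expand $\mE(F(X)-F(X'))(G(X)-G(X'))\geq0$, with $X'$ an independent copy of $X$.)
Averaging over $Y$ gives the first step in
\[
\mP(\cE)\,\mE e^{aM_{11}}
\leq\mE\big[\1_{\cE}\,e^{aM_{11}}\big]
=\mE\big[\1_{\cE}\,J_M(a)\big]
\leq n\Big(\frac ba\Big)^{n/2}\mE J_M(b)
=n\Big(\frac ba\Big)^{n/2}\mE e^{bM_{11}}.
\]
The other inequality is Lemma \ref{lem:geom}. The equalities hold because, by (i), the pair
$(\lmax(M),\x^TM\x)$ has the same law for every unit vector $\x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:max}]
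Take $M=\frac12(W-nu^2I)$. It satisfies (i), since $AO$ has the law of $A$. For (ii), let
$A_1,\dots,A_n$ be the columns of $A$ and let $\w=A_1/\|A_1\|_2$. The chi-square variable
$W_{11}=\|A_1\|_2^2$ is independent of $Y=(\w,A_2,\dots,A_n)$, and
\begin{equation}\label{eq:mono}
AA^T=W_{11}\,\w\w^T+\sum_{j\geq2}A_jA_j^T.
\end{equation}
For fixed $Y$, every ordered eigenvalue of $AA^T$ is therefore nondecreasing in $W_{11}$, and the
largest of them is $\lmax(W)$. As $\mE e^{rM_{11}}=(1-r)^{-m/2}e^{-nru^2/2}$ for $r<1$, Lemma
\ref{lem:tail} gives
\begin{equation}\label{eq:finmax}
\mP(\xi^+\geq u)\leq n\Big(\frac ba\Big)^{n/2}\Big(\frac{1-a}{1-b}\Big)^{m/2}e^{-n(b-a)u^2/2},
\qquad0<a\leq b<1.
\end{equation}
Given $c\geq0$, put $s=p+q-c$, $a=(q-c)/s$, and $b=q/s$. Then $1-a=p/s$ and $1-b=(p-c)/s>0$, so
\[
\limsup_{n\to\infty}\frac1n\log\mP(\xi^+\geq u)
\leq\frac12\log\frac q{q-c}+\frac\alpha2\log\frac p{p-c}-\frac{cu^2}{2s}
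=\phi_+(c,u)-\frac{c(u-s)^2}{2s}
\leq\phi_+(c,u).\qedhere
\]
\end{proof}

\subsection{Wishart minimal eigenvalue}
\label{sec:min}

The next result is \cite[Theorem 4]{Stojnic26}. The exponent there is
$-\frac{c^2}2+\phi_{1,l}+\phi_2(c)+cu$, where
$\phi_{1,l}=-\gamma c-\frac\alpha2\log(1+\frac c{2\gamma})$ is evaluated at
$\gamma=\hat\gamma_{1,l}=(p-c)/2$. Thus $\phi_{1,l}=\frac{c^2}2-\phi_1(c)$, and the exponent takes
the shorter form below. Only $u>0$ matters, since $\xi^->0$ almost surely when $m\geq n$.

\begin{theorem}\label{thm:min}
Let $\alpha>1$ and $u>0$, and set $\phi_-(c,u)=\phi_2(c)-\phi_1(c)+cu$. Then
\[
\limsup_{n\to\infty}\frac1n\log\mP(\xi^-\leq u)\leq\min_{c\geq0}\phi_-(c,u)\triangleq-\zeta_-(u).
\]
\end{theorem}

\begin{proof}
Change the sign: $M=\frac12(nu^2I-W)$. For large $n$ we have $m\geq n$, so $\lmin(W)$ is the $n$-th
largest eigenvalue of the matrix (\ref{eq:mono}) and is nondecreasing in $W_{11}$. Hence
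$\lmax(M)$ is nondecreasing in $M_{11}$, and (i) and (ii) hold again. Now
$\mE e^{rM_{11}}=(1+r)^{-m/2}e^{nru^2/2}$, and Lemma \ref{lem:tail} gives
\begin{equation}\label{eq:finmin}
\mP(\xi^-\leq u)\leq n\Big(\frac ba\Big)^{n/2}\Big(\frac{1+a}{1+b}\Big)^{m/2}e^{n(b-a)u^2/2},
\qquad0<a\leq b.
\end{equation}
Given $c\geq0$, put $s=p-q>0$ and, as before, $a=(q-c)/s$ and $b=q/s$. Then $1+a=(p-c)/s$ and
$1+b=p/s$, so
\begin{equation}\label{eq:limmin}
\limsup_{n\to\infty}\frac1n\log\mP(\xi^-\leq u)
\leq\frac12\log\frac q{q-c}-\frac\alpha2\log\frac p{p-c}+\frac{cu^2}{2s}
=\phi_-(c,u)+\frac{c(u-s)^2}{2s}.
\end{equation}
It remains to see that the last term vanishes at the minimizing $c$. From $p(p-c)=\alpha$ we get
$p'=p/(2p-c)$ and $\phi_1=\frac{cp}2+\alpha\log(p/\sqrt\alpha)$. Hence
\begin{equation}\label{eq:der}
\phi_1'=\frac p2+\Big(p-\frac c2\Big)p'=p,\qquad\mbox{and likewise}\qquad\phi_2'=q.
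\end{equation}
So $\partial_c\phi_-=u-s$. This tends to $u>0$ as $c\to\infty$, so the minimum is attained. At a
minimizer either $c=0$ or $s=u$, and in both cases the last term of (\ref{eq:limmin}) is zero.
\end{proof}

\subsection{Agreement with the Coulomb gas rates}
\label{sec:agr}

Let $\alpha\geq1$, $t_\pm=(\sqrt\alpha\pm1)^2$, and $D(t)=(t-t_-)(t-t_+)$. The Marchenko--Pastur law
\cite{MarPas67} is $\mu(dy)=\frac{\sqrt{-D(y)}}{2\pi y}\,dy$ on $[t_-,t_+]$. The rates computed in
\cite[eq.~(9)]{MajVer09} and in \cite{KatzPer10} are the energy costs
\[
\Phi_\pm(u)=V(u^2)-V(t_\pm),\qquad
V(t)=\frac t2-\frac{\alpha-1}2\log t-\int\log|t-y|\,\mu(dy).
\]
We use the classical formula $\int\frac{\mu(dy)}{t-y}=\frac{t-\alpha+1\mp\sqrt{D(t)}}{2t}$, with
the upper sign for $t>t_+$ and the lower sign for $0<t<t_-$. It gives
$\Phi_\pm'(u)=\pm\sqrt{D(u^2)}/u$.

The two values of $s$ used in the proofs above are
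$s_\pm(c)=\frac12\big(\sqrt{c^2+4\alpha}\pm\sqrt{c^2+4}\big)$. They satisfy $s_+s_-=\alpha-1$ and
$s_+^2+s_-^2=c^2+2(\alpha+1)$. For either sign and $u>0$ it follows that
\begin{equation}\label{eq:chat}
s_\pm(\hat c)=u\quad\Longrightarrow\quad
\hat c^{\,2}=u^2+\frac{(\alpha-1)^2}{u^2}-2(\alpha+1)=\frac{D(u^2)}{u^2}.
\end{equation}

\subsubsection{Upper edge}

By (\ref{eq:der}), $\partial_c\phi_+=s_+-u$, and $s_+$ increases from $\sqrt\alpha+1$ to infinity.
For $u\geq\sqrt\alpha+1$ the minimizer $\hat c$ therefore solves $s_+(\hat c)=u$, and
(\ref{eq:chat}) gives $\zeta_+'(u)=\hat c=\Phi_+'(u)$. Both functions vanish at $\sqrt\alpha+1$.
Hence, for $u\geq\sqrt\alpha+1$,
\[
\zeta_+(u)=\Phi_+(u)=\int_{\sqrt\alpha+1}^u\frac{\sqrt{D(v^2)}}{v}\,dv.
\]

\subsubsection{Lower edge}

For $\alpha>1$ we have $\partial_c\phi_-=u-s_-$, and $s_-$ decreases from $\sqrt\alpha-1$ to zero.
For $0<u\leq\sqrt\alpha-1$ the minimizer solves $s_-(\hat c)=u$, so
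$\zeta_-'(u)=-\hat c=\Phi_-'(u)$. Both functions vanish at $\sqrt\alpha-1$. Hence, in this range,
\[
\zeta_-(u)=\Phi_-(u)=\int_u^{\sqrt\alpha-1}\frac{\sqrt{D(v^2)}}{v}\,dv.
\]

\section{LDPs for Wigner matrices}
\label{sec:wig}

Now let $A\in\mR^{n\times n}$ have independent standard normal entries, and put
\[
\bar W=\frac12(A+A^T),\qquad\bar\xi=\lmax(\bar W)/\sqrt n.
\]
Since $-\bar W$ has the law of $\bar W$, a bound for the largest eigenvalue also covers the
smallest one.

\subsection{Wigner maximal eigenvalue}
\label{sec:wigmax}

The last result is \cite[Theorem 7]{Stojnic26}, in whose notation our $\bar q$ is
$\sqrt2\,\hat{\bar\gamma}_1$.

\begin{theorem}\label{thm:wig}
For $c\geq0$ and $u\in\mR$ set
\[
\bar q=\frac{c+\sqrt{c^2+2}}2,\qquad
\bar\phi(c,u)=-\frac{c^2}2+c\bar q+\frac12\log\frac{\bar q}{\bar q-c}-cu.
\]
Then
\[
\limsup_{n\to\infty}\frac1n\log\mP(\bar\xi\geq u)\leq\inf_{c\geq0}\bar\phi(c,u)\triangleq-\bar\zeta(u).
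\]
\end{theorem}

\begin{proof}
Take $M=\sqrt n\,\bar W-nuI$. Condition (i) holds because $O^TAO$ has the law of $A$. Condition (ii)
holds with $Y$ the entries of $A$ other than $A_{11}$, because raising a diagonal entry cannot lower
the largest eigenvalue. Here $\mE e^{rM_{11}}=e^{n(r^2/2-ru)}$. With $a=\bar q-c$ and $b=\bar q$,
Lemma \ref{lem:tail} gives
\begin{equation}\label{eq:finwig}
\mP(\bar\xi\geq u)\leq n\exp\Big(n\Big[\frac12\log\frac ba+\frac{b^2-a^2}2-(b-a)u\Big]\Big)
=n\,e^{n\bar\phi(c,u)}.
\end{equation}
This holds for every $c\geq0$, which proves the theorem.
\end{proof}

\subsection{Agreement with the Coulomb gas rate}
\label{sec:wigagr}

For $u\geq\sqrt2$, the rate that \cite[eq.~(13)]{MajVer09} writes in hypergeometric form is the
energy cost
\[
\bar\Phi(u)=\bar V(u)-\bar V(\sqrt2),\qquad
\bar V(u)=\frac{u^2}2-\frac1\pi\int_{-\sqrt2}^{\sqrt2}\log(u-y)\sqrt{2-y^2}\,dy.
\]
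This semicircle law has Stieltjes transform $u-\sqrt{u^2-2}$, so $\bar\Phi'(u)=\sqrt{u^2-2}$. On the
other side, $\bar\phi(c,u)=-\frac{c^2}2+\phi_2(\sqrt2c)-cu$, and (\ref{eq:der}) gives
$\partial_c\bar\phi=\sqrt{c^2+2}-u$. The minimizer is thus $\hat c=\sqrt{u^2-2}$, and
$\bar\zeta'(u)=\hat c$. Both rates vanish at $\sqrt2$, so
\[
\bar\zeta(u)=\bar\Phi(u)=\int_{\sqrt2}^u\sqrt{v^2-2}\,dv.
\]

\section{Conclusion}
\label{sec:conc}

The three spectral edge bounds of \cite{Stojnic26} are instances of Lemma \ref{lem:tail}. Their
proofs use three facts about each ensemble: it is orthogonally invariant, its extreme eigenvalues
respond monotonically to one diagonal entry, and that entry has an explicit Laplace transform. The
resulting estimates (\ref{eq:finmax}), (\ref{eq:finmin}), and (\ref{eq:finwig}) hold in finite
dimensions. They carry a prefactor $n$, which is invisible on the large deviation scale and which we
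have not tried to reduce.

\begin{thebibliography}{99}

\bibitem{BDG01}
G.~Ben Arous, A.~Dembo, and A.~Guionnet.
Aging of spherical spin glasses.
\emph{Probab. Theory Related Fields}, 120:1--67, 2001.

\bibitem{DarMcK26}
S.~Dartois and B.~McKenna.
A moment-based approach to the injective norm of random tensors.
arXiv:2603.01342, 2026.

\bibitem{DavSza01}
K.~R. Davidson and S.~J. Szarek.
Local operator theory, random matrices and Banach spaces.
In \emph{Handbook of the Geometry of Banach Spaces, Vol.~I}, pages 317--366. North-Holland, 2001.

\bibitem{Gordon85}
Y.~Gordon.
Some inequalities for Gaussian processes and applications.
\emph{Israel J. Math.}, 50:265--289, 1985.

\bibitem{GuiHus20}
A.~Guionnet and J.~Husson.
Large deviations for the largest eigenvalue of Rademacher matrices.
\emph{Ann. Probab.}, 48(3):1436--1465, 2020.

\bibitem{GuiMai05}
A.~Guionnet and M.~Ma\"ida.
A Fourier view on the $R$-transform and related asymptotics of spherical integrals.
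\emph{J. Funct. Anal.}, 222:435--490, 2005.

\bibitem{KatzPer10}
E.~Katzav and I.~P\'erez Castillo.
Large deviations of the smallest eigenvalue of the Wishart--Laguerre ensemble.
\emph{Phys. Rev. E}, 82:040104, 2010. arXiv:1005.5058.

\bibitem{Maillard21}
A.~Maillard.
Large deviations of extreme eigenvalues of generalized sample covariance matrices.
\emph{Europhys. Lett.}, 133:20005, 2021.

\bibitem{MajVer09}
S.~N. Majumdar and M.~Vergassola.
Large deviations of the maximum eigenvalue for Wishart and Gaussian random matrices.
\emph{Phys. Rev. Lett.}, 102:060601, 2009. arXiv:0811.2290.

\bibitem{MarPas67}
V.~A. Marchenko and L.~A. Pastur.
Distribution of eigenvalues for some sets of random matrices.
\emph{Math. USSR-Sb.}, 1:457--483, 1967.

\bibitem{MerPot22}
P.~Mergny and M.~Potters.
Right large deviation principle for the top eigenvalue of the sum or product of invariant random
matrices. arXiv:2201.11836, 2022.

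\bibitem{Slep62}
D.~Slepian.
The one-sided barrier problem for Gaussian noise.
\emph{Bell System Tech. J.}, 41:463--501, 1962.

\bibitem{Stojnic26}
M.~Stojnic.
An RDT based approach to large deviations of Wishart and Wigner matrices spectral edges.
arXiv:2606.25501, 2026.

\end{thebibliography}

\end{document}
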